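\documentclass[a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{On the Probability Distribution of Superimposed Random Codes That Are Drawn Only Once}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
G\"unther computed the target distribution of a superimposed random code on average over the code. We determine when a code that is kept fixed has this distribution. The source bits may be arbitrarily dependent. The code words are independent and isotropic, their weights tend to infinity, and a constant fraction of the target positions is left empty while a constant fraction is hit repeatedly. The expected total variation distance is then asymptotically the source mass that must be discarded to satisfy an explicit quadratic inequality, up to a factor $1\pm\varepsilon$ in the exponents of that inequality. For symmetric sources and equal weights this gives a sharp threshold in closed form. For rare independent source bits, none of which dominates, we derive weights that asymptotically maximize the target entropy.
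\end{abstract}

\section{Introduction}
A chemical database answers a substructure query in two steps. A cheap comparison of bitstrings removes most of the records, and graph matching is applied to the rest. The bitstring of a record is built from the set $\beta\subseteq\{1,\dots,N\}$ of descriptors that it satisfies. Each descriptor $j$ owns a code word $\psi_j\subseteq\{1,\dots,n\}$, and the \emph{source pattern} $\beta$ is stored as the \emph{target pattern}
\[
\psi(\beta)=\bigcup_{j\in\beta}\psi_j .
\]
We identify a bitstring with the set of its $1$-bits. In superimposed random coding, which goes back to \cite{Moo48} and was analyzed in \cite{Blo70,Rob79}, the code words are independent of each other and of $\beta$. We always take them to be \emph{isotropic}: a weight $w_j$ is drawn from a distribution that may depend on $j$, and $\psi_j$ is uniform among the words of this weight.

If $\beta$ has distribution $P$, the database contains target patterns with distribution
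\[
P_\psi(\alpha)=P\{\beta:\psi(\beta)=\alpha\}.
\]
The main theorem of G\"unther \cite[Thm.~1]{Gun08} determines the average $\check P=\E P_\psi$ over all codes. This distribution is isotropic, and it gives the subsets of a pattern of weight $m$ the total mass
\begin{equation}\label{eqgun}
\check F_m=\Pi(F_m),\qquad \Pi(t)=\E\,t^{|\beta|},
\end{equation}
where $F_m$ is the corresponding probability for one code word. For code words with different distributions the formula reads $\check F_m=\E\prod_{j\in\beta}F^{(j)}_m$.

A database, however, uses one code. This difficulty is pointed out in \cite{Gun08}, where it is suggested that a large supply of code words should make a fixed code behave well too. Some condition on the source is needed. If every compound in a collection contains a benzene ring, then the code word of that ring occurs in every target pattern, whereas $\check P$ treats all positions alike. Our aim is to find the right condition, by evaluating the total variation distance
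\[
d(\psi)=\sum_\alpha\bigl(P_\psi(\alpha)-\check P(\alpha)\bigr)_+ .
\]
When $d(\psi)$ is small, the fixed code obeys (\ref{eqgun}) up to this additive error. The same holds for the probability of every other event, for instance for the proportion of candidates selected by each query, simultaneously for all queries.

Theorem~\ref{thmmain} evaluates $\E d(\psi)$ for sources that need be neither uniform nor independent. It assumes that the weights of the code words in use tend to infinity and that the superposition is nondegenerate (definition~\ref{defreg}). The answer is simplest when $P$ is uniform on an orbit of a permutation group and all code words have the same weight. Then $d(\psi)$ passes from $0$ to $1$ as
\begin{equation}\label{eqtau}
\tau^*=\min_{1\le\ell\le|\beta|}\frac{\ln(1/M_\ell)}{J_\ell},
\qquad M_\ell=\E\binom{|\beta\cap\beta'|}{\ell},
\end{equation}
falls below $1$. Here $\beta,\beta'$ are independent source patterns, and $J_\ell$, given by (\ref{eqJ}), measures the information that $\ell$ code words carry about the target.

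The closest earlier results come from group testing and concern the uniform distribution on the patterns of one weight. For binomial code words, Truong, Aldridge and Scarlett \cite{TAS20} bounded the length at which a target can be told apart from noise, and Coja-Oghlan et al.\ \cite{CGHWZ22} found it exactly. For fixed weight code words, \cite{CGHWZ22} gives the threshold of low degree tests in a variant where the number of covered code words is prescribed. General structures planted in independent noise are studied in \cite{ABDL10,EH25,LPRZ25}. Our upper bound uses the truncated second moment, as does \cite{CGHWZ22}, and is related to channel resolvability \cite{HV93} and the leftover hash lemma \cite{ILL89}. The lower bound starts from a duality argument in the spirit of \cite{Tal10,LPRZ25}. Its main difficulty is that a large second moment does not by itself imply a large distance.

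Section~\ref{sectools} collects facts about superposed code words. Section~\ref{secfixed} proves the main theorem and works out two examples. Section~\ref{secind} chooses weights for independent source bits. Section~\ref{secgen} gives a coarser description of $P_\psi$ that needs no assumption on source or weights.

\section{Superposing code words of given weights}\label{sectools}
In this section the weights are fixed. For a set $T$ of descriptors put
\[
q_j=1-\frac{w_j}{n},\qquad q_T=\prod_{j\in T}q_j,\qquad u_T=1-q_T,\qquad w(T)=\sum_{j\in T}w_j .
\]
A given target position is hit by none of the code words of $T$ with probability $q_T$, and by at least two of them with probability
$v_T=u_T-\sum_{j\in T}(1-q_j)q_{T\setminus\{j\}}$. We have
\begin{equation}\label{eqelem}
q_T\,w(T)\le nu_T\le w(T)\le n\ln(1/q_T).
\end{equation}

The weight $|\psi(T)|$ is distributed as a sum of at most $n$ independent Bernoulli variables. This result of Vatutin and Mikhailov \cite{VM82} follows quickly from the generating functions of \cite{Gun08}. For an isotropic pattern with weight generating function $f$ one has
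\[
F(t):=\sum_m\binom nmF_mt^m=(1+t)^nf\Bigl(\frac t{1+t}\Bigr).
\]
The empty pattern has $F(t)=(1+t)^n$. Superposing a word of weight $k$ multiplies $F_m$ by $\binom mk/\binom nk$, so it replaces $F$ by a multiple of $t^k\,d^kF/dt^k$. By Rolle's theorem the zeros stay real. Hence the zeros of $f$ are real and nonpositive, and $f$ factors as asserted.

Hoeffding's inequality now gives
\begin{equation}\label{eqhoeff}
\Pr\bigl(\bigl||\psi(T)|-nu_T\bigr|\ge x\bigr)\le2e^{-2x^2/n}.
\end{equation}
Suppose $q_T>0$. The word $\psi_j$ misses two given positions with probability $q_j(nq_j-1)/(n-1)$, so the variance of $|\psi(T)|$ is
\[
\sigma^2=nq_Tu_T-n(n-1)q_T^2\Bigl[1-\prod_{j\in T}\Bigl(1-\frac{1-q_j}{(n-1)q_j}\Bigr)\Bigr]\ge nq_Tv_T .
\]
The characteristic function of a Bernoulli sum has modulus at most $e^{-2\sigma^2t^2/\pi^2}$ on $[-\pi,\pi]$. Fourier inversion therefore yields
\begin{equation}\label{eqanti}
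\max_b\Pr(|\psi(T)|=b)\le1/\sigma\le(nq_Tv_T)^{-1/2}.
\end{equation}

A uniform pattern of weight $a$ lies in a given pattern of weight $b\ge a$ with probability $e^{-\Lambda(a,b)}$, where
\[
e^{\Lambda(a,b)}=\binom na\Big/\binom ba=\binom nb\Big/\binom{n-a}{b-a}.
\]
Stirling's formula gives $\Lambda(a,b)=nI(a/n,b/n)+O(\ln n)$ with
\[
I(u,\rho)=h(u)-\rho\,h(u/\rho)=\int_0^u\ln\frac{1-t}{\rho-t}\,dt ,
\]
where $h$ is the binary entropy function. All entropies are in nats. The function $I$ is uniformly continuous on $0\le u\le\rho\le1$, and
\begin{equation}\label{eqI}
u\ln\frac1\rho\le I(u,\rho)\le u\ln\frac1{\rho-u},\qquad
\Lambda(a,b)\le a\ln\frac n{b-a}.
\end{equation}
The derivative of $x\mapsto I(1-e^{-x},\frac12)$ is $\sum_{k\ge1}2^{-k}e^{(k-1)x}/k$, which increases. So this function lies below its chord on $[0,\ln2]$:
\begin{equation}\label{eqchord}
I(u,\tfrac12)\le-\ln(1-u)\qquad(0\le u\le\tfrac12).
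\end{equation}

Finally, let $T\subseteq\beta'$, let $\psi(T)$ be given and have weight $a$, and let $\alpha\supseteq\psi(T)$ have weight $b$. All such $\alpha$ are equally likely values of $\psi(\beta')$, whence
\begin{equation}\label{eqcoll}
\Pr\bigl(\psi(\beta')=\alpha\mid\psi(T)\bigr)
=\binom nb^{-1}e^{\Lambda(a,b)}\Pr\bigl(|\psi(\beta')|=b\mid\psi(T)\bigr).
\end{equation}
Put $p(T)=P\{\beta:\beta\supseteq T\}$ and
\begin{equation}\label{eqPhi}
\Phi=\binom n{|\psi(\beta)|}^{-1}\sum_{T\subseteq\beta}p(T)\,e^{\Lambda(|\psi(T)|,|\psi(\beta)|)} .
\end{equation}
Given $\beta$ and its code words, $P_\psi(\psi(\beta))$ has mean at most $\Phi$. To see this, sort the patterns $\beta'$ by $T=\beta\cap\beta'$ and apply (\ref{eqcoll}). Consequently
\begin{equation}\label{eqmarkov}
\Pr\bigl(P_\psi(\psi(\beta))>t\Phi\bigr)\le1/t .
\end{equation}

\section{Keeping the code fixed}\label{secfixed}
We consider a sequence of sources and code generations indexed by $n\to\infty$.

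\begin{definition}\label{defreg}
Let $c>0$ be constant and $w_0=w_0(n)\to\infty$. Given the weights, a source pattern $\beta$ is \emph{regular} if $q_\beta\ge c$, $v_\beta\ge c$, and $w_j\ge w_0$ for all $j\in\beta$. The sequence is \emph{regular} if, for some such $c$ and $w_0$, the pattern $\beta$ is regular with probability $1-o(1)$ over source and weights.
\end{definition}

For instance, let the source have fixed weight $r\ge2$, and let identically distributed code words fill asymptotically half of the target. Fixed weight code words give a regular sequence if $n/r\to\infty$, and binomial ones do if $n/(r\ln r)\to\infty$.

A regular pattern has $c\le u_\beta\le1-c$, and by (\ref{eqelem}) it has at most $R=n\ln(1/c)/w_0=o(n)$ elements. Patterns whose expected target weights differ by much more than $\sqrt n$ rarely share a target, so we treat them separately. A \emph{layer} $S$ consists of the regular patterns with $\rho-n^{-1/2}<u_\beta\le\rho$, where $\rho=\rho_S$ is an integer multiple of $n^{-1/2}$. Layers with $P(S)=0$ are ignored. A \emph{fragment} of $S$ is a nonempty subset $T$ of a pattern in $S$, and we put
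\begin{equation}\label{eqJ}
J(T)=J_S(T)=n\,I(u_T,\rho_S).
\end{equation}

\begin{definition}\label{defdefect}
Let the weights be given and let $\tau>0$. A function $P'$ with $0\le P'\le P$ that vanishes outside the layers is \emph{$\tau$-admissible} if every layer $S$ satisfies
\begin{equation}\label{eqadm}
\sum_{T}p'_S(T)^2e^{\tau J_S(T)}\le1,
\qquad p'_S(T)=\frac1{P(S)}\sum_{\beta\in S,\ \beta\supseteq T}P'(\beta),
\end{equation}
where $T$ runs over the fragments of $S$. The \emph{defect} $\delta(\tau)$ is the minimum of $1-\sum_\beta P'(\beta)$ over all $\tau$-admissible $P'$.
\end{definition}

The defect is the value of a convex program that involves only the source and the weights. Fix a regular sequence and $0<\varepsilon<1$. We shall prove that $\E d(\psi)$ lies between $\E\delta(1-\varepsilon)$ and $\E\delta(1+\varepsilon)$, up to $o(1)$. Except in step~3, probabilities are conditional on the weights. All estimates hold for large $n$, uniformly in the weights, layers and patterns.

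\textbf{Step 1: Typical patterns.}
Put $D=w_0^{1/4}\le n^{1/4}$, and let $B_S$ be the set of integers $b$ with $|b-n\rho_S|\le D\sqrt n$. Then $|B_S|\le3D\sqrt n$, and each $b$ belongs to $B_S$ for at most $3D$ layers. Call $\beta\in S$ \emph{typical} if
\[
|\psi(\beta)|\in B_S\quad\text{and}\quad\bigl||\psi(T)|-nu_T\bigr|\le n/D\ \text{ for all }T\subseteq\beta .
\]
This event depends only on the code words of $\beta$. By (\ref{eqhoeff}) it fails with probability at most $2e^{-2(D-1)^2}+2^{R+1}e^{-2n/D^2}=o(1)$.

Since $c\le\rho\le1-c/2$, (\ref{eqelem}) and (\ref{eqI}) give for every fragment
\begin{equation}\label{eqJlow}
J(T)\ge c\,nu_T/2\ge c^2w(T)/2 .
\end{equation}
Let $0<\gamma<c/4$ be a constant. A fragment is \emph{small} if $u_T\le\gamma$, and \emph{large} otherwise. For a small fragment $w(T)\le2\gamma n$ and
\[
(1-\gamma)\ln\frac1\rho\le\frac{J(T)}{w(T)}\le\ln\frac1{\rho-\gamma}.
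\]
On $B_S$ we have $b/n=\rho+o(1)$. By (\ref{eqI}) we can therefore fix $\gamma$, depending only on $c$ and $\varepsilon$, such that for small $T$, $b\in B_S$ and $a\le w(T)$
\begin{equation}\label{eqsmall}
\Lambda(a,b)\le(1+\tfrac\varepsilon2)J(T),\qquad
w(T)\ln\frac nb\ge(1-\tfrac\varepsilon2)J(T).
\end{equation}
A large fragment has $J(T)\ge c\gamma n/2$. For such $T$, uniform continuity of $I$ gives
\begin{equation}\label{eqlarge}
|\Lambda(a,b)-J(T)|\le\tfrac\varepsilon2J(T)
\quad\text{if }b\in B_S,\ a\le b,\ |a-nu_T|\le n/D .
\end{equation}

We also need, for regular $\beta'$ and any $T\subseteq\beta'$,
\begin{equation}\label{eqlocal}
\Pr\bigl(|\psi(\beta')|=b\mid\psi(T)\bigr)\le\frac{2(1+w(T))}{c\sqrt n}.
\end{equation}
This is trivial if $w(T)>cn/2$. Otherwise replace the code words of $T$ by a single uniform word of weight $|\psi(T)|$. By symmetry this does not change the probability in question. The new family of words has $q\ge(1-c/2)c\ge c/2$ and $v\ge v_{\beta'}-u_T\ge c/2$, so (\ref{eqanti}) applies.

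\textbf{Step 2: The upper bound.}
Let $P'$ attain $\delta(1+\varepsilon)$ and put
\[
X_S(\alpha)=\sum_{\beta\in S}P'(\beta)\,\mathbf 1[\psi(\beta)=\alpha,\ \beta\text{ typical}],
\qquad X=\sum_SX_S,\qquad\bar X=\E X .
\]
As $X\le P_\psi$, we have
\begin{equation}\label{eqthree}
d(\psi)\le\Bigl(1-\sum_\alpha X(\alpha)\Bigr)+\sum_\alpha|X(\alpha)-\bar X(\alpha)|
+\sum_\alpha\bigl(\bar X(\alpha)-\check P(\alpha)\bigr)_+ .
\end{equation}
The first term has mean at most $\delta(1+\varepsilon)+o(1)$.

Disjoint patterns contribute independent summands to $X_S(\alpha)$. For a pair with $\beta\cap\beta'=T\ne\emptyset$, the covariance of the indicators is at most the probability that $\beta$ is typical and $\psi(\beta)=\psi(\beta')=\alpha$. Condition on the code words of $\beta$ and use (\ref{eqcoll}) and (\ref{eqsmall})--(\ref{eqlocal}). The pairs with intersection $T$ have total mass at most $P(S)^2p'_S(T)^2$, so
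\[
\sum_\alpha\binom n{|\alpha|}\Var X_S(\alpha)
\le P(S)^2\sum_Tp'_S(T)^2\,\frac{2(1+w(T))}{c\sqrt n}\,e^{(1+\varepsilon/2)J(T)}
\le\frac{\eta\,P(S)^2}{\sqrt n}.
\]
The last inequality follows from (\ref{eqadm}) and (\ref{eqJlow}), with
$\eta=\sup_{x\ge w_0}\frac2c(1+x)e^{-\varepsilon c^2x/4}$. Now $X_S(\alpha)=0$ unless $|\alpha|\in B_S$, and the sum of $\binom n{|\alpha|}^{-1}$ over these $\alpha$ is $|B_S|$. The Cauchy--Schwarz inequality gives
\[
\sum_\alpha\E\,|X_S(\alpha)-\E X_S(\alpha)|\le P(S)\sqrt{3D\eta}.
\]
Hence the second term of (\ref{eqthree}) has mean at most $\sqrt{3D\eta}=o(1)$. If the weights are not random, then $\bar X\le\check P$ and the third term vanishes.

\textbf{Step 3: Random weights.}
In this step $\E$ and $\Var$ refer to the weights $\mathbf w=(w_j)$. The function $P'$ may depend on all of them, and we deal with this by a variant of the deletion method \cite{JR04}. Put
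\begin{align*}
y_b(\beta)&=P'(\beta)\Pr(|\psi(\beta)|=b,\ \beta\text{ typical}\mid\mathbf w),\\
z_b(\beta)&=P(\beta)\Pr(|\psi(\beta)|=b\mid\mathbf w).
\end{align*}
Then $y_b\le z_b$, and $z_b(\beta)$ depends only on the $w_j$ with $j\in\beta$. For a function $y\ge0$ of $\beta$ write
\[
\|y\|=\sum_\beta y(\beta),\qquad y^{(j)}=\sum_{\beta\ni j}y(\beta),\qquad
V(y)=\Bigl(\sum_j(y^{(j)})^2\Bigr)^{1/2}.
\]
Both $\bar X$ and $\check P$ are isotropic. The third term of (\ref{eqthree}) therefore equals $\sum_b(\|y_b\|-f_b)_+$, where $f_b=\E\|z_b\|$ and $\sum_bf_b=1$. Use the triangle inequality over the layers, (\ref{eqlocal}) with $T=\emptyset$, and the terms $|T|=1$ of (\ref{eqadm}) together with (\ref{eqJlow}). This gives
\[
\sum_bV(y_b)\le\sum_S|B_S|\,\frac2{c\sqrt n}\,P(S)\,e^{-c^2w_0/4}
\le\xi:=\frac{6D}c\,e^{-c^2w_0/4}=o(1).
\]
Let $\lambda=\xi^{-1/3}$ and
\[
\phi_b=\max_{0\le y\le z_b}\Bigl(\sqrt{\|y\|}-\sqrt{\lambda V(y)}\Bigr).
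\]
Let $\phi_{b,j}$ be the same maximum restricted to $y^{(j)}=0$. It does not depend on $w_j$. If $\phi_b=0$, then all $\phi_{b,j}=0$. Otherwise a maximizer $y$ satisfies $\lambda V(y)\le\|y\|$. Deleting from it the patterns that contain $j$ does not increase $V$, so
$0\le\phi_b-\phi_{b,j}\le y^{(j)}/\sqrt{\|y\|}$. In both cases $\sum_j(\phi_b-\phi_{b,j})^2\le\|z_b\|/\lambda^2$. The weights are independent, and the Efron--Stein inequality \cite[Thm.~3.1]{BLM13} yields
\[
\Var\phi_b\le\sum_j\E(\phi_b-\phi_{b,j})^2\le f_b/\lambda^2 .
\]
Moreover $\E\phi_b\le\sqrt{f_b}$ and $\sqrt{\|y_b\|}\le\phi_b+\sqrt{\lambda V(y_b)}$. It follows that
\[
\E\sum_b\Bigl(\sqrt{\|y_b\|}-\sqrt{f_b}\Bigr)_+^2\le2\lambda^{-2}+2\lambda\xi=4\xi^{2/3}.
\]
Since $\sum_b(\sqrt{\|y_b\|}+\sqrt{f_b})^2\le4$, Cauchy--Schwarz bounds the mean of the third term of (\ref{eqthree}) by $4\xi^{1/3}=o(1)$. This completes the upper bound.

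\textbf{Step 4: Crowded patterns.}
We condition on the weights again. The mean of $d(\psi)$ is the total variation distance between two laws of a pair $(\psi,\alpha)$. In the \emph{true} experiment $\alpha=\psi(\beta)$. In the \emph{blind} experiment $\alpha$ is drawn from $\check P$ independently of $\psi$. We construct a randomized test that accepts with probability $o(1)$ in the blind experiment, and accepts almost the whole defect in the true one.

For a layer $S$ put $K(T)=e^{(1-\varepsilon)J(T)}$, and choose $0\le P'\le P$ on $S$ to maximize
\[
\frac1{P(S)}\sum_{\beta\in S}P'(\beta)-\frac12\sum_TK(T)\,p'_S(T)^2 .
\]
The partial derivative with respect to $P'(\beta)$ is $(1-g(\beta))/P(S)$, where
\[
g(\beta)=\sum_{\emptyset\ne T\subseteq\beta}K(T)\,p'_S(T).
\]
So $g(\beta)\le1$ if $P'(\beta)>0$, and $g(\beta)\ge1$ if $P'(\beta)<P(\beta)$. The first fact gives
\begin{equation}\label{eqnorm}
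\sum_TK(T)\,p'_S(T)^2=\frac1{P(S)}\sum_{\beta\in S}P'(\beta)g(\beta)\le1 .
\end{equation}
Doing this in every layer produces a $(1-\varepsilon)$-admissible $P'$. Call a pattern in a layer \emph{crowded} if $g(\beta)\ge1$. By the second fact, the crowded and the irregular patterns together have mass at least $\delta(1-\varepsilon)$.

Call a large fragment \emph{heavy} if $K(T)p'_S(T)\ge2^{-R-1}$. For $\ell\ge1$ define the polynomial
\[
g_\ell(Z)=\sum_{T\text{ small},\ |T|=\ell}K(T)\,p'_S(T)\prod_{j\in T}Z_j .
\]
A crowded pattern $\beta$ either contains a heavy fragment or has $g_\ell(\mathbf 1_\beta)\ge4^{-\ell}$ for some $\ell$. Otherwise we would have $g(\beta)\le\frac12+\frac13$.

Given $(\psi,\alpha)$ with $b=|\alpha|$, we run the two tests below for each of the at most $3D$ layers with $b\in B_S$. We accept if one of them does.

\textbf{Step 5: A test for large fragments.}
Accept if some heavy $T$ has $\psi(T)\subseteq\alpha$ and $\bigl||\psi(T)|-nu_T\bigr|\le n/D$. In the true experiment this happens whenever $\beta\in S$ is typical and contains a heavy fragment. In the blind experiment, given $\alpha$, (\ref{eqlarge}) bounds the probability for one heavy $T$ by
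\[
e^{-(1-\varepsilon/2)J(T)}=\frac{e^{-\varepsilon J(T)/2}}{K(T)}
\le2^{R+1}p'_S(T)\,e^{-\varepsilon c\gamma n/4}.
\]
As $\sum_Tp'_S(T)\le2^R$, the test accepts with probability at most $2^{2R+1}e^{-\varepsilon c\gamma n/4}=o(1/D)$.

\textbf{Step 6: A test for small fragments.}
We evaluate $g_\ell$ at a random complex point, which avoids any estimate of its variance in the true experiment. Only descriptors with $w_j\ge w_0$ occur in $g_\ell$. For these put
\[
\pi_j=\binom b{w_j}\Big/\binom n{w_j}\le(b/n)^{w_j}\le\tfrac14 .
\]
Choose numbers $Z_j\in\mathbb C$ independently as follows. If $\psi_j\subseteq\alpha$, let $Z_j$ be uniform on the disc $|z-1|\le1$. If not, let $Z_j$ be uniform on the rest of the disc $|z|\le2$ with probability $3\pi_j/(1-\pi_j)$, and let $Z_j=0$ otherwise. Accept if $|g_\ell(Z)|\ge w_0^{-\ell}$ for some $\ell$.

Suppose that $\psi_j$ is independent of $\alpha$. Given $\alpha$, the law of $Z_j$ has density $\pi_j/\pi$ on both parts of the larger disc. Thus $Z_j$ is uniform on $|z|\le2$ with probability $4\pi_j$, and zero otherwise. Its law is rotation invariant, and $\E|Z_j|^2=8\pi_j$. In the blind experiment the monomials of $g_\ell$ are therefore orthogonal. By (\ref{eqsmall}), (\ref{eqJlow}) and (\ref{eqnorm}),
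\[
\E|g_\ell(Z)|^2\le8^\ell\sum_{T\text{ small},\ |T|=\ell}K(T)^2p'_S(T)^2e^{-(1-\varepsilon/2)J(T)}
\le\bigl(8e^{-\varepsilon c^2w_0/4}\bigr)^\ell .
\]
So the test accepts with probability at most $\sum_{\ell\ge1}(8w_0^2e^{-\varepsilon c^2w_0/4})^\ell=o(1/D)$.

In the true experiment, condition on $\beta\in S$ and its code words. Assume that $\beta$ is typical and that $g_\ell(\mathbf 1_\beta)\ge4^{-\ell}$. The words of $\beta$ lie in $\alpha$, and the others are independent of $\alpha$. Hence $Z=\mathbf 1_\beta+W$, where the coordinates of $W$ are independent and rotation invariant. We may replace $W$ by $\zeta W$, with an independent $\zeta$ uniform on the unit circle. For fixed $W$, factor the resulting polynomial in $\zeta$:
\[
Q(\zeta):=\frac{g_\ell(\mathbf 1_\beta+\zeta W)}{g_\ell(\mathbf 1_\beta)}=\prod_{k=1}^\ell(1-a_k\zeta),\qquad a_k\in\mathbb C .
\]
Small values of such a product are controlled by a classical argument. For $a\ne0$ we have $|1-a\zeta|\ge|\sin\arg(a\zeta)|$, so $\E|1-a\zeta|^{-1/2}\le2$ for every $a$. H\"older's inequality gives $\E|Q(\zeta)|^{-1/(2\ell)}\le2$. By Markov's inequality, the test fails with probability at most
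\[
\Pr\bigl(|Q(\zeta)|<(4/w_0)^\ell\bigr)\le4/\sqrt{w_0}.
\]

Altogether, the combined test accepts with probability $3D\cdot o(1/D)=o(1)$ in the blind experiment. In the true experiment it accepts with probability $1-o(1)$ for every crowded $\beta$. We average over the weights and recall that the irregular patterns have mean mass $o(1)$. We have proved:

\begin{theorem}\label{thmmain}
Let the source distribution be arbitrary and the code words independent and isotropic. If the sequence is regular in the sense of definition~\ref{defreg}, then for every fixed $0<\varepsilon<1$
\[
\E\,\delta(1-\varepsilon)-o(1)\ \le\ \E\,d(\psi)\ \le\ \E\,\delta(1+\varepsilon)+o(1),
\]
where $\delta$ is the defect of definition~\ref{defdefect}. In particular, for the fixed code to have the distribution (\ref{eqgun}) in the sense that $\E d(\psi)\to0$, it is sufficient that $\E\delta(\tau)\to0$ for some $\tau>1$, and necessary that $\E\delta(\tau)\to0$ for every $\tau<1$.
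\end{theorem}

The defect has a closed form when the source is \emph{symmetric}, that is, uniform on one orbit of a group of permutations of the descriptors. Let all code words have the same fixed weight. There is then a single layer, and $J(T)=J_\ell$ depends only on $\ell=|T|$. By convexity we may average $P'$ over the group, which makes it a multiple of $P$. Since $\sum_{|T|=\ell}p(T)^2=M_\ell$, we obtain
\[
\delta(\tau)=\bigl(1-M(\tau)^{-1/2}\bigr)_+,\qquad M(\tau)=\sum_{\ell=1}^{|\beta|}M_\ell\,e^{\tau J_\ell}.
\]
Recall that $J_\ell\ge c^2w_0\ell/2$, and let $\tau^*$ be as in (\ref{eqtau}). If $\tau^*\ge1+2\varepsilon$, then $M(1+\varepsilon)\le\sum_\ell e^{-\varepsilon J_\ell}\to0$. If $\tau^*\le1-2\varepsilon$, then $M(1-\varepsilon)\ge e^{\varepsilon c^2w_0/2}\to\infty$.

\begin{corollary}\label{corsym}
For a regular sequence with a symmetric source and one fixed code word weight, $\E d(\psi)\to0$ if $\liminf\tau^*>1$, and $\E d(\psi)\to1$ if $\limsup\tau^*<1$.
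\end{corollary}

\textbf{Example 1:} Let the source be uniform on the patterns of weight $r=N^{\theta+o(1)}\to\infty$, where $0\le\theta<\frac12$. Let $n\sim\nu r\ln N$ with $\nu>0$, and let the code words have weight $w\sim n\ln2/r$, so that $\rho\to\frac12$. We claim that $\tau^*\to\nu^*/\nu$, where
\[
\nu^*=\min\Bigl\{\frac{1-2\theta}{(\ln2)^2},\ \frac{1-\theta}{\ln2}\Bigr\}.
\]
The two values come from $\ell=1$ and $\ell=r$, because $M_1=r^2/N$, $J_1\sim w\ln2$, $M_r=1/\binom Nr$ and $J_r\sim n\ln2$. No other $\ell$ gives a smaller limit. Indeed, fix a small $s>0$. For $\ell\le sr$ we have $M_\ell\le(r^2/N)^\ell$, and $J_\ell\le\ell w\ln\frac1{\rho-s}$ by (\ref{eqI}). For $\ell>sr$ we have $M_\ell\le2^r(r/N)^\ell$, and $J_\ell\le\ell w+o(n)$ by (\ref{eqchord}). Letting $s\to0$ proves the claim.

Thus (\ref{eqgun}) describes the fixed code for $\nu<\nu^*$, and the distance tends to $1$ for $\nu>\nu^*$. If $\theta>\frac{1-\ln2}{2-\ln2}\approx0.235$, the failure sets in while the source entropy still exceeds $n\ln2$.

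\textbf{Example 2:} Let $r\to\infty$ be even and $w\sim n\ln2/r\to\infty$. A pattern consists of one of $A=e^{(\mu+o(1))n}$ disjoint scaffolds of $r/2$ descriptors, together with $r/2$ descriptors from a separate pool of size at least $4^n$. Both choices are uniform and independent. Then
\[
0\le M_\ell-\frac1A\binom{r/2}\ell\le2^rr\,4^{-n},
\]
and $J_\ell$ increases with $\ell$ and is at most $n\ln2$. The threshold is therefore set by the intermediate value $\ell=r/2$. The distance tends to $0$ or to $1$ according as $\mu$ is larger or smaller than $I(1-2^{-1/2},\frac12)\approx0.2655$. The function $\Pi(t)=t^r$, and with it the prediction (\ref{eqgun}), is the same in both cases.

\section{Adapting the weights to independent source bits}\label{secind}
Let the source bits be independent, bit $j$ being on with probability $p_j>0$. An approximate minimization of the variance of the target weight leads in \cite[Thm.~2]{Gun08} to weights proportional to $1/(1-p_j)$. For a fixed code we use a different criterion, the entropy of $P_\psi$. It is the amount of information about a record that survives the compression. We make no claim about minimizing false drops for a given query distribution.

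Letting weights vary with the logarithm of a frequency is an old idea, used for chemical screens \cite{FH75} and for weighted Bloom filters \cite{BGJ06,BHP22}. Group tests for unequal probabilities are compared with the entropy bound in \cite{LCHKJ14}. We show that such weights are optimal for our criterion, including the constant.

Put $\iota_j=\ln(1/p_j)$, $\iota(T)=\sum_{j\in T}\iota_j$ and $H=\sum_jp_j\iota_j$. We assume
\begin{equation}\label{eqass}
L:=\min_j\iota_j\to\infty,\qquad\max_j\iota_j=o(H),\qquad\frac{n\ln2}H\to\kappa\in(0,\infty).
\end{equation}
Then $r=\sum_jp_j\le H/L=o(n)$, and the source entropy lies between $H$ and $H+r$. No map into strings of length $n$ can thus have target entropy above $\min(n\ln2,H+r)$. We choose fixed weight code words with
\begin{equation}\label{eqweights}
w_j=\Bigl\lceil\frac{n\ln2}H\,\ln\frac1{p_j}\Bigr\rceil .
\end{equation}
Uniformly in $j$, these weights satisfy $w_j=(\kappa+o(1))\iota_j=o(n)$ and tend to infinity.

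The variable $\iota(\beta)$ has mean $H$ and variance at most $H\max_j\iota_j=o(n^2)$. With probability $1-o(1)$ we therefore have $\iota(\beta)=H+o(n)$, and so
\[
q_\beta=\tfrac12+o(1),\qquad v_\beta=\tfrac12(1-\ln2)+o(1).
\]
Hence the sequence is regular. If such a $\beta$ is also typical, then $\ln\binom n{|\psi(\beta)|}=\kappa H+o(n)$. By (\ref{eqchord}) and uniform continuity, all $T\subseteq\beta$ satisfy
\[
\Lambda(|\psi(T)|,|\psi(\beta)|)\le-n\ln q_T+o(n)=\kappa\,\iota(T)+o(n).
\]
As $p(T)=e^{-\iota(T)}$, we get
\[
\Phi\le2^R\max_{T\subseteq\beta}e^{(\kappa-1)\iota(T)-\kappa H+o(n)}\le e^{-\min(\kappa,1)H+o(n)}.
\]
By (\ref{eqmarkov}) with $t=n$, the nonnegative variable $-\ln P_\psi(\psi(\beta))$ is at least $\min(\kappa,1)H-o(n)$ with probability $1-o(1)$. Its mean over $\beta$ is the entropy of $P_\psi$, which thus obeys the same bound for all but a vanishing fraction of the codes.

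We turn to the distance. Let $\kappa>1$. The patterns with $\iota(\beta)\le H+o(n)$ have total mass $1-o(1)$, and each has $P(\beta)\ge e^{-\iota(\beta)-2r}$. So there are at most $e^{H+o(n)}$ of them. Since $\check P$ is isotropic and concentrated on weights $n/2+o(n)$, their targets have $\check P$-mass at most $o(1)+e^{H-n\ln2+o(n)}=o(1)$. Hence $d(\psi)\to1$.

Let $\kappa<1$, and assume in addition
\begin{equation}\label{eqass2}
\max_j\iota_j=O(L),\qquad\sum_jp_j^{2-\ln2}=O(1).
\end{equation}
The variance of $\ln q_\beta$ is $O(L/n)$. By Chebyshev's inequality, $O(L)$ layers carry mass $1-o(1)$, and we may take them to have $\rho_S=\frac12+o(1)$. Put $P'=P$ on those of them with $P(S)\ge L^{-2}$, and $P'=0$ elsewhere. This discards mass $o(1)$, and $p'_S(T)\le L^2e^{-\iota(T)}$.

Fix $\kappa<\kappa'<1$ and take $\varepsilon$ and $\gamma$ small. By (\ref{eqI}), small fragments have $(1+\varepsilon)J(T)\le\kappa'\iota(T)\ln2$. Large fragments have $\iota(T)\ge w(T)\ge\gamma n$, and by (\ref{eqchord}) they have $(1+\varepsilon)J(T)\le\kappa'\iota(T)$. Since $\sum_Te^{-\iota(T)}\le e^r$, the sum in (\ref{eqadm}) with $\tau=1+\varepsilon$ is at most
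\[
L^4\Bigl[\exp\Bigl(2^{-(1-\kappa')L}\sum_jp_j^{2-\ln2}\Bigr)-1+e^{r-(1-\kappa')\gamma n}\Bigr]=o(1).
\]
So $\delta(1+\varepsilon)\to0$, and theorem~\ref{thmmain} applies. We collect the results:

\begin{theorem}\label{thmind}
Let the source bits be independent and satisfy (\ref{eqass}), and use the weights (\ref{eqweights}). With probability $1-o(1)$ the distribution $P_\psi$ has entropy $(1+o(1))\min(n\ln2,H)$. This is asymptotically the maximum over all maps into strings of length $n$, superimposed or not. Moreover, $\E d(\psi)\to1$ if $\kappa>1$, and $\E d(\psi)\to0$ if $\kappa<1$ and (\ref{eqass2}) holds.
\end{theorem}

\textbf{Example 3:} Under (\ref{eqass}) the weights of \cite[Thm.~2]{Gun08} are all asymptotic to $n\ln2/r$, and they can lose nearly all the information. Fix $0<s<\frac12$ and let $\kappa=1$. Take one class of descriptors with $\iota_j=L$ and expected count $r_1\to\infty$, and a second class with $\iota_j=L/s^2$ and expected count asymptotic to $sr_1$. The bits of the first class have entropy at most $(s+o(1))H$. With those weights, the code words of the second class set on average at most $sn$ target bits, so their union has entropy at most $n\,h(s)$. The target entropy is then at most $(s+h(s)/\ln2+o(1))H$, an arbitrarily small fraction of $H$. The weights (\ref{eqweights}) retain $(1-o(1))H$ at the same length.

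\section{The general case}\label{secgen}
Theorem~\ref{thmmain} does not cover bounded code word weights, and when the distance is large it does not say what replaces (\ref{eqgun}). On a coarser scale the quantity $\Phi$ of (\ref{eqPhi}) gives an answer, because (\ref{eqmarkov}) can be reversed. For a fixed code put
\[
Q_\psi(\alpha)=\sum_{T:\ \psi(T)\subseteq\alpha}p(T)\binom{n-|\psi(T)|}{|\alpha|-|\psi(T)|}^{-1}.
\]
Then $Q_\psi(\psi(\beta))\ge\Phi$. Each $T$ contributes at most $p(T)$ in total to the patterns $\alpha$ of any one weight, so
\[
\sum_\alpha Q_\psi(\alpha)\le(n+1)\sum_Tp(T)=(n+1)\,\Pi(2).
\]
The targets with $P_\psi(\alpha)<Q_\psi(\alpha)/(t(n+1)\Pi(2))$ therefore have $P_\psi$-mass at most $1/t$. Together with (\ref{eqmarkov}), averaged over the weights, this proves:

\begin{theorem}\label{thmgen}
Let the source be arbitrary, let the code words be independent and isotropic, and let $t>0$. With probability at least $1-2/t$ over code and source pattern,
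\[
\frac{\Phi}{t\,(n+1)\,\Pi(2)}\le P_\psi(\psi(\beta))\le t\,\Phi .
\]
\end{theorem}

If the source weights are at most $r$, then $\Pi(2)\le2^r$. For $r=o(n)$ the theorem thus determines $\ln P_\psi(\psi(\beta))$ up to $o(n)$, with probability $1-o(1)$. The term $T=\emptyset$ of $\Phi$ is the isotropic value $\binom n{|\psi(\beta)|}^{-1}$. The other terms account for the records that share the fragment $T$ with $\beta$, which the average (\ref{eqgun}) does not see.

\end{document}
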